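# A SHARP QUADRATIC THRESHOLD FOR MAX-TYPE COMPLEMENTARITY FUNCTIONS ON SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Hu and Chen showed that $h^{-1}(h(|a|)+h(|b|))-\max(a,b)$ is an NCP function for every increasing bijection $h$ of $[0,\infty)$. We study the same formula on nonpolyhedral symmetric cones. For $h\in C^\infty[0,\infty)$ with $h'>0$, we prove that it has the same growth as the natural residual on the set $x^2+y^2\preceq R^2e$ if and only if $th'(t)<2h(t)$ on $(0,R]$. When this condition holds, the constants do not depend on the cone. When it fails, no error bound with exponent above $1/2$ holds on that set. For $h(t)=e^t-1$, the best exponent drops from $1$ to exactly $1/2$ at $R=1.5936\ldots$ We also prove that the formula gives a complementarity function whenever $h(t)/t^2$ is nonincreasing, and we construct examples showing that the power $2$ cannot be increased.

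*Mathematics Subject Classification.* 90C33, 17C20, 15A45.

*Key words and phrases.* NCP function, symmetric cone, natural residual, error bound.

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with unit $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, see [6]. Given $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem asks for $x\in\mathbb V$ with

$$x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0. \tag{1.1}$$

A polyhedral $\mathcal K$ is an orthant, and (1.1) is then the nonlinear complementarity problem (NCP). The main nonpolyhedral cases are second-order and semidefinite cones. A map $\Phi:\mathbb V\times\mathbb V\to\mathbb V$ is called a C-function, or an NCP function when $\mathbb V=\mathbb R$, if

$$\Phi(x,y)=0\iff x\in\mathcal K,\ y\in\mathcal K,\ \langle x,y\rangle=0 .$$

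Such a map turns (1.1) into the equation $\Phi(x,F(x))=0$.

Scalar functions act on $\mathbb V$ through the spectral decomposition, so we may put

$$x\wedge y=x-(x-y)_+,\qquad x\vee y=x+(y-x)_+ .$$

The natural residual $x\wedge y$ and the Fischer-Burmeister function $(x^2+y^2)^{1/2}-x-y$ are C-functions [7]. Error bounds for a C-function are usually obtained by comparing it with the natural residual. For the Fischer-Burmeister function, this comparison is due to Tseng [11] in the scalar case and to Bi, Pan and Chen [2] on symmetric cones.

Several other scalar constructions have been carried over to symmetric cones. Kong, Tunçel and Xiu [9] treated Mangasarian's class, and Zhang and Gao [13] treated the generalized Fischer-Burmeister function with integer exponent. Chang, Yang, Nguyen and Chen [4] gave general procedures for building C-functions from NCP functions.

Our starting point is a construction of Lee, Hu and Chen [10]. Call an increasing bijection $h$ of $[0,\infty)$ a *generator*; in their notation, $h=f^{-1}-1$. Call it *smooth* if it is $C^\infty$ and $h'>0$ on $[0,\infty)$, including at $0$. Define

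$$\Phi_h(x,y)=h^{-1}\big(h(|x|)+h(|y|)\big)-x\vee y. \tag{1.2}$$

By [10, Proposition 3.1], every generator gives an NCP function. The choice $h(t)=e^t-1$ gives the function $\phi_{\ln-\max}$ of that paper. We know of no earlier study of (1.2) on a nonpolyhedral cone.

In this paper, we show that on such cones the construction has a threshold at quadratic growth of $h$. Let

$$\Omega_R=\{(x,y): x^2+y^2\preceq R^2e\}.$$

Our main result, Theorem 4.1, concerns smooth generators. On a nonpolyhedral cone, a lower bound $\|\Phi_h(x,y)\|\ge c\|x\wedge y\|$ with $c>0$ holds on $\Omega_R$ exactly when $th'(t)<2h(t)$ on $(0,R]$. Moreover, $c$ can then be chosen independently of the cone and its rank. On orthants, every smooth generator satisfies such a bound.

Section 2 introduces the matrices behind our counterexamples. Section 3 gives two sufficient conditions for $\Phi_h$ to be a C-function and shows that the power in the first is optimal. Section 4 proves the main result.

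## 2. Reduction to matrices and a specific test family

Let $\mathbb S^n$ be the algebra of real symmetric $n\times n$ matrices. We write $\|X\|_q$ for the $\ell^q$ (quasi-)norm of the singular values of $X$. Thus $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. The standard matrix inequalities used below can be found in [1].

**Lemma 2.1.** *Let $\mathbb V$ be a Euclidean Jordan algebra. Then, the following hold.*

(a) *Let $\mathbb W$ be the subalgebra generated by $e$ and two elements $x,y$. There are unital homomorphisms $\pi_k:\mathbb W\to\mathbb S^{n_k}$ and numbers $\alpha_k>0$ such that*
$$\operatorname{tr}w=\sum_k\alpha_k\operatorname{tr}\pi_k(w),\qquad \|w\|^2=\sum_k\alpha_k\|\pi_k(w)\|_2^2\qquad(w\in\mathbb W).$$

(b) *If $\mathcal K$ is nonpolyhedral, then $\mathbb V$ has a subalgebra isometrically isomorphic to $\mathbb S^2$.*

*Proof.* (a) By the Shirshov-Cohn theorem, a Jordan algebra generated by two elements and the unit is special [8]. Hence $\mathbb W$ is a direct sum of simple Euclidean algebras other than the exceptional one. Each summand embeds unitally in some $\mathbb S^{n_k}$. The formulas follow because associative inner products on a simple Euclidean algebra are proportional [6, Chapter III].

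(b) Some simple ideal of $\mathbb V$ has rank at least two. Take orthogonal primitive idempotents $e_1,e_2$ in it, and take $v$ in their joint Peirce space with $v^2=e_1+e_2$. The span of $e_1,e_2,v$ is the required subalgebra. □

The maps $\pi_k$ commute with the spectral calculus and preserve $\Omega_R$. So it suffices to prove our positive results in $\mathbb S^n$, with constants independent of $n$. All scalar functions in (1.2) vanish at $0$, so counterexamples in $\mathbb S^2$ transfer to every nonpolyhedral cone.

For $A,B\in\mathbb S^n$, we use throughout the notation

$$P=(A-B)_+,\quad Q=(B-A)_+,\quad E=A\wedge B,\quad M=A\vee B,\quad N=h^{-1}\big(h(|A|)+h(|B|)\big).$$

Then $\Phi_h(A,B)=N-M$ and $PQ=0$. Moreover,

$$A=E+P,\quad B=E+Q,\quad M=E+P+Q,\quad A^2+B^2=M^2+E^2. \tag{2.1}$$

Since $h(P)+h(Q)=h(P+Q)$, the condition $E=0$ always implies $\Phi_h(A,B)=0$. Let $\Pi$ be the orthogonal projection onto the range of $P$, and let $\Pi'=I-\Pi$. From $Q\Pi=P\Pi'=0$ we get

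$$M\Pi=A\Pi,\quad M\Pi'=B\Pi',\quad E\Pi=B\Pi,\quad E\Pi'=A\Pi'. \tag{2.2}$$

If $g$ is $L$-Lipschitz on an interval containing the spectra of $X,X'\in\mathbb S^n$, then comparing entries in eigenbases gives

$$\|g(X)Z-Zg(X')\|_2\le L\|XZ-ZX'\|_2\quad\text{for every matrix } Z. \tag{2.3}$$

Finally, we put

$$r(t)=h(t)/t^2\qquad(t>0).$$

**Lemma 2.2.** *For $t>0$ and $0<z<1$, let*

$$A=t\begin{pmatrix}1&z\\z&z^2\end{pmatrix},\qquad B=t\begin{pmatrix}z^2&z\\z&1\end{pmatrix}. \tag{2.4}$$

*Then $\|E\|_2\ge tz$ and $\|A^2+B^2\|_\infty=t^2(1+z^2)(1+z)^2$. Also $M\succeq0$, and the eigenvalues of $h(N)-h(M)$ are*

$$t^2(1\pm z)^2\Big[(1+z^2)\,r\big(t(1+z^2)\big)-r\big(t(1\pm z)\big)\Big]. \tag{2.5}$$

*Proof.* Since $A-B$ is diagonal,

$$M=t\begin{pmatrix}1&z\\z&1\end{pmatrix},\qquad E=t\begin{pmatrix}z^2&z\\z&z^2\end{pmatrix}.$$

Both $A$ and $B$ have eigenvalues $0$ and $a=t(1+z^2)$. Hence $A^2+B^2=a(A+B)$ and $h(N)=a\,r(a)(A+B)$. On the vectors $(1,\pm1)^T$, the matrices $A+B$ and $M$ have eigenvalues $t(1\pm z)^2$ and $t(1\pm z)$, respectively. The claims follow. □

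**Example 2.3.** The polynomial $h(t)=t^5+31t^2+624t$ is a smooth, strictly convex generator, with $h(2)=1404$, $h(5)=5\cdot1404$ and $h(6)=9\cdot1404$. By (2.5) with $t=4$ and $z=1/2$,

$$\Phi_h\left(\begin{pmatrix}4&2\\2&1\end{pmatrix},\begin{pmatrix}1&2\\2&4\end{pmatrix}\right)=0,$$

although the two matrices have inner product $16$. So [10, Proposition 3.1] does not extend unchanged to any nonpolyhedral symmetric cone.

## 3. C-functions generated by invertible functions

We first find the largest power growth of $h$ that guarantees a C-function.

**Proposition 3.1.** *The following hold.*

(a) *If $h$ is a generator and $h(t)/t^2$ is nonincreasing, then $\Phi_h$ is a C-function on every symmetric cone.*

(b) *For every $\varepsilon>0$, there is a smooth, strictly convex generator $h$ such that $h(t)/t^{2+\varepsilon}$ is decreasing and $\Phi_h$ is not a C-function on any nonpolyhedral symmetric cone.*

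*Proof.* (a) Let $A,B\in\mathbb S^n$ satisfy $\Phi_h(A,B)=0$. We prove $E=0$ by induction on $n$. We have

$$M\succeq0,\qquad h(|A|)+h(|B|)=h(M). \tag{3.1}$$

Hence $\|A\|_\infty,\|B\|_\infty\le m:=\|M\|_\infty$, and we may assume $m>0$. The set $J=\{t\in(0,m]:r(t)=r(m)\}$ is an interval containing $m$, possibly a single point. Let $W$, $W_A$, $W_B$ be the spectral subspaces of $M$, $|A|$, $|B|$ associated with $J$.

The function $g(t)=h(|t|)-r(m)t^2$ is nonnegative on $[-m,m]$. It vanishes there exactly when $t=0$ or $|t|\in J$. By (2.1) and (3.1),

$$g(A)+g(B)+r(m)E^2=g(M).$$

The three summands are positive semidefinite and $g(M)$ vanishes on $W$. So $g(A)$, $g(B)$ and $E$ all vanish on $W$. In particular, $AW\subseteq W_A$ and $BW\subseteq W_B$. Since $A+B=M$ on $W$, one of $W_A,W_B$ is nonzero. By symmetry, assume $W_A\ne\{0\}$.

We claim that $AW=W_A$. Every eigenvalue of $M$ on $W^\perp$ lies below $J$, and $h(|A|)\preceq h(M)$. Hence $W_A\cap W^\perp=\{0\}$. If $v\in W_A$ is orthogonal to $AW$, then $Av$ lies in this intersection. As $A$ is injective on $W_A$, we get $v=0$, which proves the claim.

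Consequently, $W_A=AW=PW$ lies in the range of $\Pi$. Choose an eigenvector $v\in W_A$ of $A$. By (2.2), $Mv=Av$. Then (3.1) gives $h(|B|)v=0$, so $Ev=Bv=0$. The subspace $v^\perp$ is invariant under $A$ and $B$, and the induction hypothesis applies there.

(b) Let $\xi$ be a nonincreasing $C^\infty$ function on $[0,\infty)$ with $\xi(0)=1$ and $\xi=0$ on $[1/2,\infty)$. Let $b$ be a compactly supported $C^\infty$ function on $\mathbb R$ with

$$b(u)=b(0)-u^2\ \text{ on }[-1,1],\qquad b''\le1\ \text{ on }\mathbb R.$$

To obtain $b$, choose $b''$ even, compactly supported, at most $1$, equal to $-2$ on $[-1,1]$ and of integral zero. Then integrate twice from $-\infty$. For small $z>0$, define

$$h(t)=t^2+z\,t\,\xi(t)-\lambda z^2t^2\,b\Big(\frac{t-1}{z}\Big),\qquad \lambda=\frac1{1+(b(0)-1)z^2-z^4}.$$

The last term of $h$ is supported in an interval $|t-1|\le Cz$. On this interval, $h''\ge1-O(z)$ and $tr'/r=O(z)$. Elsewhere, $h''=2+O(z)$ and $r'\le0$. Also $h(0)=0$ and $h'(0)=z$. So for small $z$, the function $h$ is a smooth, strictly convex generator with $th'/h=2+tr'/r<2+\varepsilon$.

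Finally,

$$r(1\pm z)=1-\lambda z^2(b(0)-1),\qquad r(1+z^2)=1-\lambda z^2(b(0)-z^2).$$

The choice of $\lambda$ gives $(1+z^2)r(1+z^2)=r(1\pm z)$. By Lemma 2.2 with $t=1$, we have $\Phi_h(A,B)=0$ and $E\ne0$. □

Individual generators of faster growth may still give C-functions. Recall that $h^{-1}$ is *operator monotone* if $0\preceq X\preceq Y$ implies $h^{-1}(X)\preceq h^{-1}(Y)$ for matrices of every size. For powers and positive semidefinite matrices, the inequality in part (a) below is a known bound in quantum state discrimination, also proved by operator monotonicity [12, note added in proof]. We need its equality case and a quantitative form.

**Proposition 3.2.** *Suppose $h$ is a generator and $h^{-1}$ is operator monotone. Then, the following hold on every symmetric cone.*

(a) *$\operatorname{tr}\Phi_h(x,y)\ge0$, with equality only if $x\wedge y=0$. In particular, $\Phi_h$ is a C-function.*

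(b) *If $h$ is also smooth, then $\|x\wedge y\|^2\le C\operatorname{tr}\Phi_h(x,y)$ on $\Omega_R$, where $C$ depends only on $h$ and $R$.*

*Proof.* (a) Löwner's representation [1, Chapter V] gives a positive measure $\nu$ such that

$$h^{-1}(u)=\int_{[0,\infty)}f_\tau(u)\,d\nu(\tau),\qquad f_\tau(u)=\frac u{1+\tau u}.$$

Since $h^{-1}$ is unbounded, $\nu([0,\tau_0])>0$ for every $\tau_0>0$. Put $X=h(|A|)$, $Y=h(|B|)$ and $U_\tau=(I+\tau X)^{-1}$. The Woodbury identity yields

$$f_\tau(X+Y)-f_\tau(X)=U_\tau Y^{1/2}\big(I+\tau Y^{1/2}U_\tau Y^{1/2}\big)^{-1}Y^{1/2}U_\tau\succeq\frac{U_\tau YU_\tau}{1+\tau\|Y\|_\infty}.$$

Using $M\Pi=A\Pi$ and $A\preceq|A|$, we obtain

$$\operatorname{tr}\Pi(N-M)\Pi\ge\operatorname{tr}\Pi(N-|A|)\Pi\ge\int\frac{\|Y^{1/2}U_\tau\Pi\|_2^2}{1+\tau\|Y\|_\infty}\,d\nu(\tau). \tag{3.2}$$

The same holds with $A,B$ interchanged and $\Pi'$ in place of $\Pi$. Adding the two gives $\operatorname{tr}(N-M)\ge0$.

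In case of equality, $Y^{1/2}U_\tau\Pi=0$ for some $\tau$ in every interval $[0,\tau_0]$. Letting $\tau_0\to0$ gives $B\Pi=0$. Likewise $A\Pi'=0$, and so $E=0$ by (2.2).

(b) On $\Omega_R$ we have $Y\succeq cB^2$, where $c>0$ depends only on $h$ and $R$. Let $\tau\le\tau_0\le1/h(R)$, so that $U_\tau\succeq\frac12I$. The function $t\mapsto(1+\tau h(|t|))^{-1}$ is $C\tau$-Lipschitz on $[-R,R]$, and $A\Pi-\Pi A=E\Pi-\Pi E$. By (2.3),

$$\|U_\tau\Pi-\Pi U_\tau\|_2\le C\tau_0\|E\|_2 .$$

Therefore

$$\tfrac12\|E\Pi\|_2\le\|B\Pi U_\tau\|_2\le\|BU_\tau\Pi\|_2+C\tau_0\|E\|_2 .$$

Square this, average over $[0,\tau_0]$ with respect to $\nu$, and use (3.2). Adding the corresponding estimate for $\Pi'$ gives

$$\|E\|_2^2\le\frac{C}{\nu([0,\tau_0])}\operatorname{tr}(N-M)+C\tau_0^2\|E\|_2^2 .$$

Here $C$ does not depend on $\tau_0$, so we may take $C\tau_0^2\le1/2$. □

**Example 3.3.** The functions $\ln(1+u)$ and $u^{1/p}$, $p\ge1$, are operator monotone. So all four NCP functions of [10, Example 3.2] extend to every symmetric cone. Together with Proposition 3.1(a), this shows that $(|x|^p+|y|^p)^{1/p}-x\vee y$ is a C-function for every $p>0$.

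## 4. Error bounds for the generated functions

For error bounds, the quadratic threshold is exact for each smooth generator.

**Theorem 4.1.** *Suppose $h$ is a smooth generator and $R>0$. Then, the following are equivalent.*

(a) *$th'(t)<2h(t)$ for $0<t\le R$.*

(b) *There are $c,C>0$, depending only on $h$ and $R$, such that in every Euclidean Jordan algebra*
$$c\,\|x\wedge y\|\le\|\Phi_h(x,y)\|\le C\,\|x\wedge y\|\qquad\text{for all }(x,y)\in\Omega_R .$$

(c) *For some nonpolyhedral symmetric cone, some $\theta>1/2$ and some $C>0$, we have $\|x\wedge y\|\le C\|\Phi_h(x,y)\|^\theta$ on $\Omega_R$.*

The main task is the lower bound in (b). We first bound $\|E\|_2^2$ by a trace norm. Passing directly to the Frobenius norm would lose both a square root and a factor depending on $n$. We avoid both losses by showing that, up to a small error, the singular values of $E$ decay quickly.

In this section, $C$ denotes constants depending only on $h$ and $R$. Multiplying $h$ by a positive number changes neither $\Phi_h$ nor (a), so assume $h'(0)=1$. Put

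$$\delta=\tfrac12\min_{[0,2R]}h'\in(0,\tfrac12].$$

Extend $h$ to a $C^\infty$ function on $\mathbb R$ with $h'\ge1-\delta$ on $(-\infty,0]$, and define

$$\Gamma=h(|A|)+h(|B|)-h(M)=h(N)-h(M).$$

On $\Omega_R$, the spectra of $M$ and $N$ lie in a fixed compact interval. Applying (2.3) to $h$ and $h^{-1}$ gives

$$C^{-1}\|\Gamma\|_2\le\|\Phi_h(A,B)\|_2\le C\|\Gamma\|_2 . \tag{4.1}$$

Square brackets denote divided differences. The function

$$s(t,u)=h[t,0]+h[0,u]-h[t,u]$$

is symmetric and $C^\infty$ on $\mathbb R^2$. A direct computation shows that

$$s(t,0)=1,\qquad s(t,u)=-tu\,r[t,u]\quad(t,u>0). \tag{4.2}$$

Condition (a) says that $r'<0$ on $(0,R]$. When it holds, fix $R_1\in(R,2R]$ with $r'<0$ on $(0,R_1]$. By (4.2), $s>0$ on $[0,R_1]^2$.

**Lemma 4.2.** *If (a) holds, then $\|E\|_2^2\le C\|\Gamma\|_1$ for all $(A,B)\in\Omega_{R_1}$.*

*Proof.* Choose $\beta\ge0$ such that $t\mapsto e^{\beta t}s(t,u)$ is nondecreasing on $[0,R_1]$ for every $u\in[0,R_1]$. For $t,u\in(0,R_1]$, formula (4.2) gives

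$$e^{\beta t}\big(r(u)-r(t)\big)=w(t,u)\,(u^{-2}-t^{-2}),\qquad w(t,u)=e^{\beta t}s(t,u)\frac{tu}{t+u}.$$

The factor $w$ is positive and nondecreasing in $t$. Hence

$$e^{\beta t}\big(r(u)-r(t)\big)\ge w(u,u)\,(u^{-2}-t^{-2}). \tag{4.3}$$

Let $T=(A^2+B^2)^{1/2}$. After removing the common kernel of $A$ and $B$, we may assume that $T$ is invertible. Let $v$ be a unit eigenvector of $|A|$ with eigenvalue $u>0$. From $u^2vv^T\preceq T^2$ we get $v^TT^{-2}v\le u^{-2}$. So (4.3) implies

$$v^Te^{\beta T}\big(r(u)I-r(T)\big)v\ge0 .$$

Multiply by $u^2$ and sum over an orthonormal eigenbasis of the range of $|A|$. This gives

$$\operatorname{tr}e^{\beta T}h(|A|)\ge\operatorname{tr}e^{\beta T}r(T)A^2 .$$

Adding the same inequality for $B$, we obtain

$$\operatorname{tr}e^{\beta T}\big(h(|A|)+h(|B|)\big)\ge\operatorname{tr}e^{\beta T}h(T). \tag{4.4}$$

Let $t_j$ and $m_j$ be the eigenvalues of $T$ and $|M|$ in decreasing order. Since $T^2=M^2+E^2$, we have $m_j\le t_j\le R_1$. By $h(M)\preceq h(|M|)$ and von Neumann's trace inequality,

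$$\operatorname{tr}e^{\beta T}h(M)\le\sum_je^{\beta t_j}h(m_j).$$

Subtracting this from (4.4) yields

$$e^{\beta R_1}\|\Gamma\|_1\ge\operatorname{tr}e^{\beta T}\Gamma\ge\sum_j\big(h(t_j)-h(m_j)\big)\ge\frac{\delta}{R_1}\sum_j(t_j^2-m_j^2)=\frac\delta{R_1}\|E\|_2^2 .\qquad\square$$

The next lemma is a standard part of the theory of operator integrals, see [3] for background. We include the argument because we need $q=1/2$. Let $P^X_\lambda$ denote the spectral projections of $X$.

**Lemma 4.3.** *Let $q\in\{\frac12,1,2\}$, $\psi\in C^\infty(\mathbb R^2)$ and $g\in C^\infty(\mathbb R)$. Let $X,X'\in\mathbb S^n$ have spectral norm at most $L$. There is a constant $C_0$, depending only on $\psi$, $g$ and $L$, such that the following hold.*

(a) *$\big\|\sum_{\lambda,\mu}\psi(\lambda,\mu)P^{X'}_\lambda ZP^X_\mu\big\|_q\le C_0\|Z\|_q$ for every matrix $Z$.*

(b) *For $Z=X'-X$,*
$$\|g(X')-g(X)\|_q\le C_0\|Z\|_q,\qquad \|g(X')-g(X)-Dg(X)Z\|_q\le C_0\|Z\|_{2q}^2 .$$

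*Proof.* On $[-L,L]^2$, the function $\psi$ agrees with a smooth periodic function $\sum c_{jk}e^{i\omega(j\lambda+k\mu)}$, whose coefficients decay rapidly. The matrix in (a) equals

$$\sum_{j,k}c_{jk}\,e^{i\omega jX'}Ze^{i\omega kX}.$$

Now (a) follows because $\|\cdot\|_q^{\min(q,1)}$ is subadditive and unitarily invariant.

For (b), use $P^{X'}_\lambda ZP^X_\mu=(\lambda-\mu)P^{X'}_\lambda P^X_\mu$ and the Daleckii-Krein formula $Dg(X)Z=\sum g[\mu,\rho]P^X_\mu ZP^X_\rho$. They show that the two differences in (b) are

$$\sum g[\lambda,\mu]P^{X'}_\lambda ZP^X_\mu\qquad\text{and}\qquad\sum g[\lambda,\mu,\rho]P^{X'}_\lambda ZP^X_\mu ZP^X_\rho .$$

The first is covered by (a). For the second, expand the smooth function $g[\lambda,\mu,\rho]$ in the same way. Then use Hölder's inequality $\|ZUZ\|_q\le\|Z\|_{2q}^2$ for unitary $U$. □

*Proof of Theorem 4.1.* The implication "(b) ⇒ (c)" is immediate.

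"(c) ⇒ (a)" Suppose (a) fails. Since $r'<0$ near $0$, there is $t_0\in(0,R]$ with $r'(t_0)=0$. In (2.4), take

$$t=\frac{t_0}{(1+z)\sqrt{1+z^2}}$$

and let $z\to0$. By Lemma 2.2, $(A,B)\in\Omega_R$. All arguments of $r$ in (2.5) are $t_0+O(z)$, so the values of $r$ there are $r(t_0)+O(z^2)$. Hence $\|\Phi_h(A,B)\|_2=O(z^2)$ by (4.1), while $\|E\|_2\ge tz$. By Lemma 2.1(b), condition (c) fails.

"(a) ⇒ (b)" Fix $A,B\in\mathbb S^n$ with $(A,B)\in\Omega_R$. Then $\|E\|_\infty,\|M\|_\infty\le R$ and $\|P+Q\|_\infty\le2R$. Keeping $P$ and $Q$ fixed, define

$$\Gamma(Z)=h(|Z+P|)+h(|Z+Q|)-h(Z+P+Q)$$

for $Z\in\mathbb S^n$ with $\|Z\|_\infty\le2R$. Thus $\Gamma(E)=\Gamma$ and $\Gamma(0)=0$. By (2.3),

$$\|\Gamma(Z)-\Gamma(Z')\|_2\le C\|Z-Z'\|_2 . \tag{4.5}$$

With (4.1), this proves the upper bound in (b). For the lower bound, put

$$\kappa=\|E\|_2^2,\qquad\varepsilon=\|\Gamma\|_2 .$$

We must show $\kappa\le C\varepsilon^2$, so we may assume $\varepsilon^2<\kappa$.

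*Step 1: linearization.* Let $\chi(t)=h(|t|)-h(t)$. It vanishes for $t\ge0$, is positive for $t<0$, and satisfies $\chi(t)\ge(1+\delta)|t|$ on $[-2R,0]$. Hence

$$t+\chi(t)\ge\tfrac\delta2\,\chi(t)\qquad(t\ge-2R). \tag{4.6}$$

Write $\Gamma(Z)=Y(Z)+\mathcal SZ+\mathcal R(Z)$, where

$$Y(Z)=\chi(Z+P)+\chi(Z+Q)\succeq0,\qquad \mathcal S=Dh(P)+Dh(Q)-Dh(P+Q).$$

The term $\mathcal R(Z)$ is a signed sum of three Taylor remainders of $h$. By Lemma 4.3, for $q\in\{\frac12,1\}$,

$$\|\mathcal R(Z)\|_q\le C\|Z\|_{2q}^2,\qquad\|\mathcal R(Z)-\mathcal R(Z')\|_2\le C\|Z-Z'\|_2 . \tag{4.7}$$

The ordered eigenvalues of $Z+P$ and $Z+Q$ dominate those of $Z$, and $\chi(t)\le C(-t)_+$ on the relevant interval. So $\|Y(Z)\|_{1/2}\le C\|Z\|_{1/2}$. Applying the first estimate of Lemma 4.3(b) to $\Gamma(Z)-Y(Z)$, we conclude that

$$\|\Gamma(Z)\|_{1/2}\le C\|Z\|_{1/2}. \tag{4.8}$$

Choose a common orthonormal eigenbasis of $P$ and $Q$, and let $d_i$ be the eigenvalues of $P+Q$. If exactly one of the basis vectors $i,j$ lies in the range of $\Pi$, then $\mathcal S$ multiplies the $(i,j)$ entry by $s(d_i,d_j)$. Otherwise, it multiplies that entry by $h'(0)=1$.

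Let $\mathcal PZ=\Pi Z\Pi+\Pi'Z\Pi'$. By (2.2), $\mathcal P\mathcal SE=\mathcal PE=\Pi B\Pi+\Pi'A\Pi'$. Therefore

$$\mathcal P\big(\Gamma-\mathcal R(E)\big)=\Pi\big(B+\chi(B)+\chi(A)\big)\Pi+\Pi'\big(A+\chi(A)+\chi(B)\big)\Pi'.$$

By (4.6), the right-hand side dominates $\frac\delta2\mathcal PY(E)$. Every $Y\succeq0$ satisfies $2\mathcal PY-Y=(\Pi-\Pi')Y(\Pi-\Pi')\succeq0$. Thus

$$0\preceq Y(E)\preceq\tfrac4\delta\,\mathcal P\big(\Gamma-\mathcal R(E)\big). \tag{4.9}$$

*Step 2: an approximate inverse of $\mathcal S$.* Let $\tilde s\in C^\infty(\mathbb R^2)$ be symmetric and equal to $1/s$ on $[0,R_1]^2$. Define $\tilde{\mathcal S}$ entrywise like $\mathcal S$, with $\tilde s$ in place of $s$. The map $\mathcal P$ is bounded in $\|\cdot\|_q$ for $q\in\{\frac12,1,2\}$, uniformly in $n$. By Lemma 4.3(a), so are $\mathcal S$ and $\tilde{\mathcal S}$.

The $(i,j)$ entry of $E-\tilde{\mathcal S}\mathcal SE$ vanishes whenever $d_i,d_j\le R_1$. Since $P+Q=M-E\preceq RI-E$, at most $\kappa/(R_1-R)^2$ of the $d_i$ exceed $R_1$. Hence this matrix has rank at most $C\kappa$, and its Frobenius norm is at most $C\kappa^{1/2}$. By Hölder's inequality,

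$$\|E-\tilde{\mathcal S}\mathcal SE\|_q^q\le C\kappa\qquad(q=\tfrac12,1). \tag{4.10}$$

*Step 3: decay of singular values.* Put $\eta=(R_1-R)/2$. We claim that for each $q\in\{2,1,\frac12\}$ there is a decomposition into symmetric matrices

$$E=E_1+E_2,\qquad\|E_1\|_q^q\le C\kappa,\qquad\|E_2\|_2\le C\varepsilon,\qquad\|E_2\|_\infty\le\eta. \tag{4.11}$$

For $q=2$, take $E_2=0$. Now let $q\in\{1,\frac12\}$, and assume (4.11) holds with exponent $2q$. Call a symmetric matrix *controlled* if it is a sum $X_1+X_2$ of symmetric matrices with $\|X_1\|_q^q\le C\kappa$ and $\|X_2\|_2\le C\varepsilon$.

This property is preserved, with a larger constant, by sums, by fixed scalar multiples, and by $\mathcal P$ and $\tilde{\mathcal S}$. It also passes from $X$ to $Y$ when $0\preceq Y\preceq X$, because then $Y=VXV^T$ for a contraction $V$.

By (4.7), the matrix

$$\mathcal R(E)=\mathcal R(E_1)+\big(\mathcal R(E)-\mathcal R(E_1)\big)$$

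is controlled, and so is $\Gamma-\mathcal R(E)$. By (4.9), $Y(E)$ is controlled. Hence $\mathcal SE=\Gamma-\mathcal R(E)-Y(E)$ is controlled. By (4.10), $E$ is controlled too, say $E=X_1+X_2$.

It remains to arrange the last condition in (4.11). Move to $X_1$ the spectral part of $X_2$ whose eigenvalues exceed $\eta$ in modulus. The $q$-th power of its $q$-norm is at most $\eta^{q-2}\|X_2\|_2^2\le C\kappa$. This proves the claim.

*Step 4: conclusion.* Take (4.11) with $q=1/2$. By (4.8) and (4.5),

$$\|\Gamma(E_1)\|_{1/2}^{1/2}\le C\kappa,\qquad\|\Gamma(E_1)\|_2\le C\varepsilon .$$

Apply Hölder's inequality $\sum\sigma_j\le(\sum\sigma_j^{1/2})^{2/3}(\sum\sigma_j^2)^{1/3}$ to the singular values of $\Gamma(E_1)$. This gives

$$\|\Gamma(E_1)\|_1\le C\kappa^{2/3}\varepsilon^{2/3}.$$

The pair $(E_1+P,E_1+Q)=(A-E_2,B-E_2)$ has natural residual $E_1$. It lies in $\Omega_{R_1}$, because the block row $[A-E_2,\ B-E_2]$ has spectral norm at most $R+\sqrt2\,\eta\le R_1$. So Lemma 4.2 gives $\|E_1\|_2^2\le C\kappa^{2/3}\varepsilon^{2/3}$. Using $\varepsilon^2<\kappa$, we obtain

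$$\kappa\le2\|E_1\|_2^2+2\|E_2\|_2^2\le C\kappa^{2/3}\varepsilon^{2/3}.$$

Thus $\kappa\le C\varepsilon^2$, with $C$ independent of $n$. By (4.1) and Lemma 2.1(a), the proof is complete. □

**Example 4.4.** Consider the extension of $\phi_{\ln-\max}$,

$$\Phi_h(x,y)=\ln\big(\exp|x|+\exp|y|-e\big)-x\vee y,$$

where $e$ is the unit of $\mathbb V$. Condition (a) of Theorem 4.1 holds exactly when $R<t_*$, where $t_*=1.5936\ldots$ is the positive root of $t=2(1-\exp(-t))$. By Proposition 3.2(b), for every $R$,

$$\|x\wedge y\|^2\le C(\operatorname{rank}\mathbb V)^{1/2}\,\|\Phi_h(x,y)\|\qquad\text{on }\Omega_R .$$

Hence, on any nonpolyhedral symmetric cone, the largest $\theta$ for which a bound $\|x\wedge y\|\le C'\|\Phi_h(x,y)\|^\theta$ holds on $\Omega_R$ is

$$\theta=1\ \text{ if }R<t_*,\qquad\theta=\tfrac12\ \text{ if }R\ge t_* .$$

On a prescribed set $\Omega_R$, the exponent $1$ is recovered by using the generator $\exp(\tau t)-1$ with $0<\tau<t_*/R$.

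**Remark 4.5.** The threshold is absent on orthants. For real $a\ge b$ in $[-R,R]$, we have $\Gamma=\chi(a)+h(|b|)$, which lies between $2\delta|b|$ and $C|b|$. So the two-sided bound of Theorem 4.1(b) holds on orthants for every smooth generator.

**Remark 4.6.** Suppose $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and let $x^*$ solve (1.1). Then $\|x-x^*\|\le\frac{1+L}{\mu}\|x\wedge F(x)\|$ by [5, Theorem 2.3.3]. For a smooth generator satisfying condition (a), Theorem 4.1 gives

$$\|x-x^*\|\le\frac{1+L}{c\,\mu}\,\|\Phi_h(x,F(x))\|\qquad\text{whenever }(x,F(x))\in\Omega_R .$$

Conversely, suppose $r'(t_0)=0$, and take $F(X)=X-t_0\operatorname{diag}(1,-1)$ on $\mathbb S^2$. The solution $X^*=t_0\operatorname{diag}(1,0)$ is strictly complementary. With $t=t_0/(1-z^2)$ in (2.4), we have $F(A)=B$ and $A\to X^*$ as $z\to0$. Yet $\|A-X^*\|_2\ge t_0z$, while $\|\Phi_h(A,F(A))\|_2=O(z^2)$ by (2.5). So the loss of exponent already occurs for the problem of projecting a $2\times2$ matrix onto the semidefinite cone.

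## 5. Conclusion

The max-type construction of [10] works for every generator on an orthant, but not on any other symmetric cone. Quadratic growth is the largest power growth that guarantees a C-function. For smooth generators on nonpolyhedral cones, the inequality $th'(t)<2h(t)$ on $(0,R]$ is necessary and sufficient for the same growth as the natural residual on $\Omega_R$, and the constants are then independent of the cone.

Two questions remain open. Our two sufficient conditions for the C-function property do not amount to a characterization, and we do not know whether that property depends on the rank of a nonpolyhedral cone. We have also not determined the least smoothness of $h$ under which the constants in Theorem 4.1 remain independent of the rank.
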